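\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\mgap}{\vspace{.1in}}

\begin{document}

\title{On a direct proof of the convergence rates of the SPDG algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alves and Lima proved three linear convergence estimates for the scaled proximal decomposition (SPDG) algorithm applied to a strongly monotone and Lipschitz continuous operator. Their proof goes through Spingarn's partial inverse and the proximal point method. The estimates can also be deduced from Giselsson's analysis of Douglas--Rachford splitting.

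In this note, we obtain all three at once from a one-line inequality and the Pythagorean theorem, without rewriting the algorithm as another method. The resulting bound controls the sum of the squared error and the squared residual, and its one-step constant is best possible.
\end{abstract}

\section*{Introduction}

Given a maximal monotone operator $T$ on a real Hilbert space $\HH$ and a closed subspace $V$, Spingarn's problem~\cite{spi} asks for a pair $(x,u)$ with
\begin{align}
\label{eq:prob}
 x\in V,\quad u\in V^\perp\;\;\mbox{and}\;\; u\in T(x).
\end{align}
Mahey, Oualibouch and Tao~\cite{mot} proposed to solve it by the scaled proximal decomposition on the graph of a maximal monotone operator (SPDG) algorithm, which alternates a decomposition on the graph of $T$ with a projection onto $V\times V^\perp$. They showed that the error decreases linearly when $T$ is strongly monotone and Lipschitz continuous. Alves and Lima~\cite[Theorem 2.4]{al} improved their factor, and added estimates for the step length and for the feasibility residual.

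The proof in \cite{al} rests on three propositions: a rate for the proximal point method, the strong monotonicity of the partial inverse, and the identification of the SPDG algorithm with the proximal point method for a partial inverse. The shortest alternative that we know of in the literature identifies the algorithm with Douglas--Rachford splitting (see \cite[Section 5]{eb} and \cite[Proposition 3.2(i)]{bri}) and applies the contraction factor of Giselsson~\cite[Theorem 6.5]{gis}. This gives a better bound on the error than \cite{al}, and the other two estimates can then be derived separately.

In this note, we argue directly on the two steps of the algorithm. The decomposition step contracts the distance to the solution. The projection step splits the square of the resulting distance exactly into the squared new error and the squared residual. These two facts give the whole theorem of Alves and Lima, in a stronger form.

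The two-step view of the iteration is that of \cite{mot}, and the inequality we use for the first step is equivalent to one in \cite{gis}. What we contribute is the short derivation, and the joint bound on error and residual that comes from it. The only outside result behind the estimates is Minty's theorem, which is needed to define the algorithm.

\mgap
\noindent
Section \ref{sec:pre} fixes the notation and proves the inequality. Section \ref{sec:main} proves the convergence rates and compares the argument with the earlier ones. Section \ref{sec:cr} contains final comments.

\section{Notation and basic results}
\label{sec:pre}

Throughout, $\HH\neq\{0\}$ is a real Hilbert space, and $P_V$ and $P_{V^\perp}=I-P_V$ are the orthogonal projections onto a closed subspace $V$ and its orthogonal complement. The graph of $T:\HH\tos\HH$ is $G(T):=\{(x,u)\mid u\in T(x)\}$. We call $T$ \emph{monotone} if $\inner{x-x'}{u-u'}\geq0$ for all $(x,u),(x',u')\in G(T)$, and \emph{maximal monotone} if, in addition, it has no proper monotone extension.

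Minty's theorem~\cite{min} states that, if $T$ is maximal monotone and $\gamma>0$, then each $z\in\HH$ can be written in exactly one way as
\begin{align}
\label{eq:minty}
 z=x+\gamma u,\qquad (x,u)\in G(T).
\end{align}
In resolvent notation, $x=(\gamma T+I)^{-1}z$ and $u=\gamma^{-1}(z-x)$.

\subsection{On strongly monotone and Lipschitz continuous operators}

For $\eta,L>0$, the operator $T$ is \emph{$\eta$-strongly monotone} and \emph{$L$-Lipschitz continuous} if, respectively,
\begin{align}
\label{eq:hyp}
 \inner{x-x'}{u-u'}\geq\eta\norm{x-x'}^2
 \quad\mbox{and}\quad
 \norm{u-u'}\leq L\norm{x-x'}
\end{align}
for all $(x,u),(x',u')\in G(T)$. Given $\gamma>0$, we put
\begin{align}
\label{eq:q}
 q:=\left(1+\frac{2\gamma\eta}{1+\gamma^2L^2}\right)^{-1}
  =1-\frac{2\gamma\eta}{(1+\gamma L)^2-2\gamma(L-\eta)}\in(0,1).
\end{align}
The second expression is the one used in \cite{al}. The two agree because its denominator equals $1+\gamma^2L^2+2\gamma\eta$.

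\begin{proposition}
\label{pr:key}
Suppose that $T$ satisfies \eqref{eq:hyp}. If $(x,u),(x',u')\in G(T)$, $a:=x-x'$ and $b:=\gamma(u-u')$, then
\begin{align}
\label{eq:key}
 \norm{a}^2+\norm{b}^2\leq q\,\norm{a+b}^2.
\end{align}
\end{proposition}
\begin{proof}
Strong monotonicity and the bound $\norm{b}\leq\gamma L\norm{a}$ give, in this order,
\[
 2\inner{a}{b}\geq2\gamma\eta\norm{a}^2
 \geq\frac{2\gamma\eta}{1+\gamma^2L^2}\left(\norm{a}^2+\norm{b}^2\right).
\]
Add $\norm{a}^2+\norm{b}^2$ to both ends and multiply by $q$.
\end{proof}

By the parallelogram law, \eqref{eq:key} is equivalent to $\norm{a-b}^2\leq(2q-1)\norm{a+b}^2$, which is Giselsson's estimate for the reflected resolvent \cite[Theorem 6.3]{gis}. The operators for which such an estimate holds with some constant less than one were characterized in \cite[Section 4]{bmw}. A similar lower bound for an inner product by a sum of two squares appears, for partial inverses, in the proof of \cite[Proposition 4.7]{bri}. None of these results is used in our proof.

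\section{On the convergence rates of the SPDG algorithm}
\label{sec:main}

We now study \eqref{eq:prob} under the hypotheses of \cite{al}:
\begin{itemize}
\item[A1)] $V\subset\HH$ is a closed subspace.
\item[A2)] $T$ is maximal monotone and $\eta$-strongly monotone.
\item[A3)] $T$ is $L$-Lipschitz continuous.
\end{itemize}
As in that reference, $(x^*,u^*)$ denotes the unique solution of \eqref{eq:prob}. For completeness, its existence and uniqueness are verified in the first remark after Theorem \ref{th:main}.

\mgap
\noindent
\fbox{%
\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}
\begin{algorithm}
\label{alg}
{\bf SPDG algorithm for (\ref{eq:prob}) \cite[Algorithm 3]{mot}}
\end{algorithm}
\begin{itemize}
\item[(0)] Choose $x_0\in V$, $y_0\in V^\perp$ and $\gamma>0$. For $k=1,2,\dots$, perform steps 1 and 2.
\item[(1)] (Decomposition) Find the pair $(\tilde x_k,u_k)\in G(T)$ such that
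\begin{align}
\label{eq:dec}
 \tilde x_k+\gamma u_k=x_{k-1}+\gamma y_{k-1}.
\end{align}
\item[(2)] (Projection) Put
\begin{align}
\label{eq:proj}
 x_k=P_V(\tilde x_k),\qquad y_k=P_{V^\perp}(u_k).
\end{align}
\end{itemize}
\end{minipage}}

\mgap
\noindent
{\bf Remarks.}
\begin{itemize}
\item[(i)] By \eqref{eq:minty}, step 1 is well defined and coincides with the resolvent step in \cite[Algorithm 2]{al}.
\item[(ii)] The usual formulation stops when $\tilde x_k\in V$ and $u_k\in V^\perp$. From such an index on, the sequences above are constant, so nothing is lost by omitting this test.
\end{itemize}

The three quantities to be estimated are the \emph{step length} $s_k$, the \emph{residual} $r_k$ and the \emph{error} $d_k$. They are the nonnegative numbers defined by
\begin{align*}
 s_k^2&:=\norm{x_{k-1}-x_k}^2+\gamma^2\norm{y_{k-1}-y_k}^2 &&(k\geq1),\\
 r_k^2&:=\norm{\tilde x_k-P_V(\tilde x_k)}^2+\gamma^2\norm{u_k-P_{V^\perp}(u_k)}^2\\
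      &\phantom{:}=\norm{P_{V^\perp}(\tilde x_k)}^2+\gamma^2\norm{P_V(u_k)}^2 &&(k\geq1),\\
 d_k^2&:=\norm{x_k-x^*}^2+\gamma^2\norm{y_k-u^*}^2 &&(k\geq0).
\end{align*}
In this notation, the result of Alves and Lima reads as follows.

\begin{theorem} \emph{(\cite[Theorem 2.4]{al})}
\label{th:al}
Under \emph{A1)--A3)}, with $q$ as in \eqref{eq:q}, the iterates of \emph{Algorithm \ref{alg}} satisfy
\[
 s_k^2\leq q^{k-1}d_0^2,\qquad r_k^2\leq q^{k-1}d_0^2,\qquad d_k^2\leq q^kd_0^2
 \qquad\forall k\geq1.
\]
\end{theorem}

We prove it in the following stronger form.

\begin{theorem}
\label{th:main}
Under the same assumptions, for all $k\geq1$,
\begin{align}
\label{eq:main}
 s_k=r_k\qquad\mbox{and}\qquad d_k^2+r_k^2\leq q\,d_{k-1}^2.
\end{align}
Consequently, each of $s_k^2$, $r_k^2$ and $d_k^2$ is at most $q^kd_0^2$, and \emph{Theorem \ref{th:al}} holds.
\end{theorem}
\begin{proof}
Projecting \eqref{eq:dec} onto $V$ and onto $V^\perp$ gives $x_{k-1}-x_k=\gamma P_V(u_k)$ and $\gamma(y_{k-1}-y_k)=P_{V^\perp}(\tilde x_k)$. Hence $s_k=r_k$.

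Let $a:=\tilde x_k-x^*$ and $b:=\gamma(u_k-u^*)$. By \eqref{eq:proj} and \eqref{eq:dec},
\begin{align*}
 a&=(x_k-x^*)+P_{V^\perp}(\tilde x_k),\\
 b&=\gamma P_V(u_k)+\gamma(y_k-u^*),\\
 a+b&=(x_{k-1}-x^*)+\gamma(y_{k-1}-u^*).
\end{align*}
On each right-hand side, the first term lies in $V$ and the second in $V^\perp$. The Pythagorean theorem and Proposition \ref{pr:key} therefore yield
\[
 d_k^2+r_k^2=\norm{a}^2+\norm{b}^2\leq q\,\norm{a+b}^2=q\,d_{k-1}^2.
\]
By induction, $d_k^2+r_k^2\leq q^kd_0^2$. Since $q<1$, Theorem \ref{th:al} follows.
\end{proof}

\noindent
{\bf Remarks.}
\begin{itemize}
\item[(i)] The existence and uniqueness of $(x^*,u^*)$ follow from Proposition \ref{pr:key} by a fixed point argument in the spirit of \cite{mot}. For $z=x+\gamma u$ as in \eqref{eq:minty}, put $F(z):=P_V(x)+\gamma P_{V^\perp}(u)$. If $z'=x'+\gamma u'$ is a second such decomposition, then
\[
 \norm{F(z)-F(z')}^2\leq\norm{x-x'}^2+\gamma^2\norm{u-u'}^2\leq q\,\norm{z-z'}^2.
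\]
By Banach's contraction principle, $F:\HH\to\HH$ has exactly one fixed point. Moreover, $z-F(z)=P_{V^\perp}(x)+\gamma P_V(u)$ vanishes if and only if $(x,u)$ solves \eqref{eq:prob}. Since \eqref{eq:minty} is a bijection between $\HH$ and $G(T)$, there is exactly one solution.

\item[(ii)] As $1+\gamma^2L^2\geq2\gamma L$, the factor $q$ is smallest for $\gamma=1/L$, where it equals $L/(L+\eta)$. For this scaling, if $d_0>0$ and $\rho>0$, then $\max\{s_k,r_k,d_k\}\leq\rho$ for every $k\geq1$ such that
\[
 k\geq\frac{2\log(d_0/\rho)}{\log(1+\eta/L)}.
\]

\item[(iii)] The constant $q$ in \eqref{eq:main} cannot be lowered. The assumptions force $\eta\leq L$, so we may take, as in \cite[Section 6.1]{gis}, $\HH=\mathbb{R}^2$ and $T$ equal to $L$ times the rotation through the angle $\arccos(\eta/L)$. Both inequalities in \eqref{eq:hyp} are then equalities, and hence so is \eqref{eq:key}. Thus $d_k^2+r_k^2=q\,d_{k-1}^2$ for every $V$, every $\gamma$, every starting point and every $k\geq1$.

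\item[(iv)] Giselsson's better factor for the error alone is also contained in \eqref{eq:main}. The triangle inequality gives $r_k=s_k\geq|d_{k-1}-d_k|$, so that
\[
 (2d_k-d_{k-1})^2=2d_k^2+2(d_{k-1}-d_k)^2-d_{k-1}^2\leq(2q-1)\,d_{k-1}^2.
\]
Therefore
\[
 d_k\leq\frac{1+\delta}{2}\,d_{k-1},\qquad
 \delta:=\sqrt{2q-1}=\sqrt{1-\frac{4\gamma\eta}{1+2\gamma\eta+\gamma^2L^2}}.
\]
This is the factor in \cite[Theorem 6.5]{gis} for the unrelaxed Douglas--Rachford method.

\item[(v)] The proof of Theorem \ref{th:main} uses none of Propositions 1.1, 2.2 and 2.3 of \cite{al}, on which the original proof depends. To reach Theorem \ref{th:al} through \cite{gis} instead, one verifies that $z_k:=x_k+\gamma y_k$ satisfies
\[
 z_k=\tfrac12\left[I+(2P_V-I)\left(2(\gamma T+I)^{-1}-I\right)\right]z_{k-1}
\]
and that $x^*+\gamma u^*$ is a fixed point. One then shows that the reflected resolvent is a $\delta$-contraction, passes to the composition and the average, and checks that $(1+\delta)^2/4\leq q$. The step length still requires its own bound, for instance by firm nonexpansiveness, and must be identified with the residual. Of these steps, we retain only the identity $s_k=r_k$ and the contraction estimate, the latter in the one-line form of Proposition \ref{pr:key}. The Pythagorean theorem replaces the others.
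\end{itemize}

\section{Concluding remarks}
\label{sec:cr}

The three estimates of Alves and Lima all come from the identity $s_k=r_k$ and the inequality $d_k^2+r_k^2\leq q\,d_{k-1}^2$. The conditions \eqref{eq:hyp} enter only through Proposition \ref{pr:key}, which does not involve $V$, and the subspace enters only through orthogonality. Since the squared residual is exactly what the projection removes from the squared distance to the solution, it needs no separate analysis, and its bound improves from $q^{k-1}d_0^2$ to $q^kd_0^2$.

\end{document}
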